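# Robustifying against the approximation error can square the grid size in explicit minmax model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QuIFS algorithm of Ganguly and Chatterjee robustifies a minmax model predictive control (MPC) problem against input errors of size $\varepsilon$, samples the resulting *approximation-ready* feedback on a grid, and approximates it uniformly within $\varepsilon$. We show that the first step can square the size of the grid. For each $d\ge4$ we construct a compact family of disturbance-free linear-quadratic problems with $d$ states, two inputs and horizon two whose baseline feedback is identically zero. For small $\varepsilon$, recovering the approximation-ready feedback from its values on a cardinal grid takes $\Omega(\varepsilon^{-2d})$ points. Any adaptive randomized method that sees only values of this feedback needs $\Omega(\varepsilon^{-2(d-3)})$ of them. Conversely, $O(\varepsilon^{-2d})$ grid points suffice for every linear-quadratic problem with compact polytopic constraints and positive definite input weight. For this class we also find the worst-case order of the distance between the approximation-ready and the baseline feedback.

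*Keywords:* model predictive control, robust control, uniform approximation, sample complexity.

## 1. Introduction

Model predictive control selects each control action by solving a constrained optimal control problem at the measured state. Explicit MPC moves this work offline by storing the feedback or an approximation of it. An approximation error can violate the constraints, so it is common to robustify the problem against that error first and to approximate afterwards. This article measures the cost of that procedure in the minmax setting.

### Background

The feedback of nominal linear-quadratic MPC is piecewise affine and Lipschitz [BMDP02]. The sizes of neural networks that approximate it are studied in [LY26], and the hardness of computing Lipschitz constants of multiparametric quadratic programs in [LLY26]. Robust designs are combined with approximation from samples in [HKTA18, TFZ+23, APF26].

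Our starting point is QuIFS [GC23]. Given a margin $\varepsilon$, it adds a fictitious input noise of size $\varepsilon$ to a minmax problem over policies. It then quasi-interpolates the new feedback on a grid whose step, for a fixed shape parameter, is proportional to $\varepsilon/L_0$. Here $L_0$ is the Lipschitz rank of the new feedback. If $L_0$ stays bounded as $\varepsilon\downarrow0$, this rule gives about $\varepsilon^{-d}$ points. However, the feedback being approximated itself depends on $\varepsilon$.

For linear plants, the proof of [GC23, Corollary 5.1] obtains Lipschitz continuity from piecewise affinity. That property is known for minmax problems over input *sequences* [RC06], and we shall see that it fails over policies. The closest earlier phenomenon known to us is Robinson's quadratic program with a non-Lipschitz solution [Rob82], revisited for controllers in [MAC23]. There the parameter enters the constraint matrix. In our problems all matrices are fixed.

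### Our contributions

All results concern linear plants, compact polytopic constraints, convex quadratic costs with positive definite input weight, and a fixed horizon.

**(A)** For $d\ge4$ we give a family of disturbance-free problems with baseline feedback zero, on which every reconstruction from grid values of the approximation-ready feedback needs a step $h<200\varepsilon^2$ once $\varepsilon\le10^{-3}$. Adaptive and randomized methods that see only feedback values need $\Omega(\varepsilon^{-2(d-3)})$ samples (Theorem 4.2).

**(B)** A step of order $\varepsilon^2$ always suffices, with no Lipschitz hypothesis (Corollary 5.2). The worst-case exponent for grids is therefore exactly $2d$, whereas it is at most $d$ for baseline feedbacks of disturbance-free plants. For arbitrary sampling we locate the exponent only between $2d-6$ and $2d$.

**(C)** If optimal values and subgradients are also used, $O(\varepsilon^{-d})$ convex programs suffice (Proposition 5.3).

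**(D)** Under physical disturbances of size $\omega$, robustification moves the feedback by $O(\varepsilon+\min\{\omega,\sqrt\varepsilon\})$. One three-state plant attains this order for all small $\varepsilon$ and $\omega$. Its approximation-ready feedback is not Lipschitz, even when $\omega=0$ (Theorems 5.1 and 6.1). As a result, coming within $\delta$ of the *baseline* feedback by robustifying and then reconstructing from grid values can require a step of order $\delta^4$ (Corollary 6.2).

### Organization

We formulate the problem in §2 and recall two tools in §3. The lower bound is proved in §4 and the upper bounds in §5. The three-state example is in §6.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_R^2:=\langle u,Ru\rangle$, and $t_+:=\max\{t,0\}$. The uniform norm of a feedback $f$ is $\|f\|_{\mathrm u}:=\sup_x\|f(x)\|_\infty$, with $x$ ranging over the feasible states.

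## 2. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,\ u_t\in\mathbb R^{d_u},\tag{1}$$
with the following data:

- **(1-a)** compact polytopes $\mathbb M,\mathbb M_F,\mathbb U$ of admissible states, terminal states and inputs, with the origin in their interiors;
- **(1-b)** disturbances $w_t\in\omega\mathbb W$, where $\mathbb W$ is a compact polytope containing $0$ and $\omega\in[0,1]$;
- **(1-c)** a horizon $N$ and costs $c(x,u)=\langle x,Qx\rangle+\|u\|_R^2$ and $c_F(x)=\langle x,Px\rangle$, with $Q,P\succeq0$ and $R\succ0$.

The plant is *disturbance-free* if $\omega=0$, as in three of the four numerical examples of [GC23].

For $\varepsilon\in[0,1]$, the **approximation-ready problem** of [GC23, §2.1] is
$$\begin{aligned}\inf_\pi\ \sup_{(v_t,w_t)}\ &\sum_{t=0}^{N-1}c(x_t,u_t)+c_F(x_N)\\ \text{subject to }\ &x_{t+1}=Ax_t+B(u_t+v_t)+w_t,\quad x_0=x,\quad u_t=\pi_t(x_t),\\ &x_t\in\mathbb M,\quad u_t+v_t\in\mathbb U\ \ (t<N),\quad x_N\in\mathbb M_F\\ &\text{for all }\|v_t\|_\infty\le\varepsilon,\ w_t\in\omega\mathbb W.\end{aligned}\tag{2}$$
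Let $X_N$ be its set of feasible initial states. Put $V_0=c_F$ on $\mathbb M_F$ and $V_0=+\infty$ elsewhere. The problem is solved by the recursion
$$V_{k+1}(x)=\min_{u:\ u+[-\varepsilon,\varepsilon]^{d_u}\subset\mathbb U}\Big\{c(x,u)+\max_{v,w}V_k\big(Ax+B(u+v)+w\big)\Big\}\tag{3}$$
on $\mathbb M$, with $V_{k+1}=+\infty$ elsewhere.

Each $V_k$ is convex and $R\succ0$, so the minimizer in (3) is unique at each stage. We understand uniqueness of the optimal policy in this sense. The minimizer for $k=N-1$ is the first action of every optimal policy. It is the *approximation-ready feedback* $\mu_\varepsilon(x)$, and $\mu_0$ is the *baseline feedback*. The closed-loop guarantees of [GC23] require a map $\mu^\dagger$ with
$$\|\mu^\dagger-\mu_\varepsilon\|_{\mathrm u}\le\varepsilon.\tag{4}$$

### 2.1. From QuIFS to arbitrary sampling schemes

QuIFS builds $\mu^\dagger$ from point values of $\mu_\varepsilon$. We allow any use of such values.

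**Definition 2.1.** Fix $\varepsilon$ and a family of problems with a common feasible set $X_N$. A *sampling scheme* knows the family but not which member is given. It queries exact values $\mu_\varepsilon(x)$ at points of $X_N$, possibly adaptively and at random, and outputs a map $\mu^\dagger$. It *succeeds* if (4) holds.

A *grid scheme of step $h$* is a deterministic scheme that uses only the values $\mu_\varepsilon(\Pi(kh))$, $k\in\mathbb Z^d$, where $\Pi$ is the Euclidean projection onto $X_N$.

## 3. Review of scenario trees and error bounds

By convexity, the maximum in (3) is attained at a vertex. Unrolling (3) therefore gives a finite convex program [SM98].

A *scenario* $\sigma$ is a word of $N$ vertices of $[-1,1]^{d_u}\times\mathbb W$. Scaled by $\varepsilon$ and $\omega$, it gives a noise sequence. A *tree input* $\mathbf u$ assigns an input to every word of length less than $N$. Let $z_\sigma\in\mathbb R^{d_uN}$ list these inputs along $\sigma$. Every $z_\sigma$ begins with the same root input $u_\varnothing$.

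Put $\theta:=(x,\varepsilon,\omega)$. After eliminating the states, (2) becomes
$$V(\theta)=\min_{\mathbf u}\Big\{\mathcal J(\mathbf u,\theta):=\max_\sigma J_\sigma(z_\sigma,\theta)\ \Big|\ Gz_\sigma\le\kappa+E_\sigma\theta\ \text{ for all }\sigma\Big\},\tag{5}$$
where
$$J_\sigma(z,\theta)=\langle z,Hz\rangle+\langle z,F_\sigma\theta\rangle+\langle\theta,S_\sigma\theta\rangle,\qquad H\succ0.$$
When $\theta=(x,0,0)$, the constraints and costs are the same for all $\sigma$. The root of any minimizer is $\mu(\theta):=\mu_\varepsilon(x)$. Moreover,
$$(\mathbf u,\theta)\mapsto\mathcal J(\mathbf u,\theta)-\|u_\varnothing\|_R^2\quad\text{is convex.}\tag{6}$$

**Theorem 3.1** ([Hof52]). *For each matrix $D$ there is a constant $C_D$ such that, whenever $Z=\{z:Dz\le\beta\}$ is nonempty, $\operatorname{dist}(z,Z)\le C_D\|(Dz-\beta)_+\|$ for all $z$.*

## 4. Main result: Construction and theory

The mechanism is as follows. The fictitious noise chooses between two outcomes, and the controller equalizes their costs using one input, $p$. A second input, $q$, affects the difference of these costs only at a rate of order $\varepsilon$. When a kink of the terminal set holds $p$ in place, an imbalance $\Delta$ must be offset by moving $q$ by about $\Delta/\varepsilon$. This produces spikes of height $3\varepsilon$ and width $O(\varepsilon^2)$.

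### 4.1. The family of problems

#### 4.1.1. Plant and costs

Let $d=n+3$ with $n\ge1$, and let $N=2$ and $\omega=0$. The state is $x=(y,\zeta,\xi,s)\in\mathbb R^n\times\mathbb R^3$, the input is $u=(p,q)$, and
$$y^+=y/2,\qquad\zeta^+=\xi,\qquad\xi^+=p,\qquad s^+=q.$$
The costs are
$$c(x,u)=\|y\|^2+\zeta^2+\xi^2+(s+23\xi)^2+p^2+q^2,$$
$$c_F(x)=2\|y\|^2+\zeta^2+1060\xi^2+2s^2.$$

#### 4.1.2. Constraints

Set $\mathbb U=[-1,1]\times[-10,10]$ and $\mathbb M=[-4,4]^n\times[-1,1]^2\times[-10,10]$. For $a\in[\frac34,1]^n$ and $b\in[0,1]$, let
$$g(y,\zeta):=16y_1-11+\max\big\{\|y-a\|_\infty+|\zeta|,\ b+\tfrac12\zeta_+\big\},\tag{7}$$
$$\mathbb M_F:=\{x\in\mathbb M:\ \|y\|_\infty\le1,\ s\ge g(y,\zeta)\}.$$
We call this family $\mathcal F_d$. It does not depend on $\varepsilon$, and its members differ only in the right-hand sides of the terminal constraints.

#### 4.1.3. Terminal conditions

If $\|y\|_\infty\le\frac12$ and $|\zeta|\le1$, then $g(y,\zeta)\le-\frac12$. Hence $\mathbb M_F$ contains the origin in its interior, and for $\varepsilon\le\frac12$ it is robustly invariant under $u=0$. The inequality $(s+23\xi)^2\le2s^2+1058\xi^2$ gives $c_F(Ax)-c_F(x)\le-c(x,0)$. All weights are positive definite and all sets are compact, so the stability hypotheses of [GC23, Assumption 4.2] hold.

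### 4.2. Calculation of the feedback

For an initial state $x=(y,\zeta,\xi,s)\in\mathbb M$, define
$$\bar y:=y/4,\qquad\ell:=\|\bar y-a\|_\infty,\qquad\Delta:=b-\tfrac\varepsilon2-\ell,\qquad T:=16\bar y_1-11+\ell+\tfrac83\varepsilon.$$

**Proposition 4.1.** *Let $0\le\varepsilon\le10^{-3}$. Every member of $\mathcal F_d$ has $X_2=\mathbb M$ and the following properties.*

- **(4.1-a)** *The baseline feedback $\mu_0$ vanishes identically.*
- **(4.1-b)** *If $\Delta\le0$, then $\mu_\varepsilon(x)=0$.*
- **(4.1-c)** *If $\bar y_1\ge\frac34$ and $0<(3T+2\varepsilon)\Delta\le36\varepsilon^2$, then*
$$\mu_\varepsilon(x)=\Big(2\Delta,\ -\frac{(3T+2\varepsilon)\Delta}{12\varepsilon}-46\Delta\Big).\tag{8}$$

*Proof.* Every admissible first input keeps the state in $\mathbb M$. Let $\xi'$ be the $\xi$-coordinate at time 1, and let $(p',q')$ be an admissible second input. The terminal constraint reduces to $q'\ge g(\bar y,\xi')+\varepsilon$. This can be met because $g\le8$, so $X_2=\mathbb M$.

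The part of the worst-case cost that depends on $(p',q')$ is
$$p'^2+q'^2+1060(|p'|+\varepsilon)^2+2(|q'|+\varepsilon)^2.$$
It is minimized by $p'=0$ and $q'=(g(\bar y,\xi')+\varepsilon)_+$. Up to a constant, the minimum is $3\Gamma(\xi')^2$, where
$$\Gamma(t):=\big(g(\bar y,t)+\varepsilon\big)_++\tfrac23\varepsilon.$$
Now maximize over the vertices of the first noise box, and drop the terms that depend only on $x$ and $\varepsilon$. It follows that $\mu_\varepsilon(x)$ minimizes the strictly convex function
$$J(p,q)=p^2+q^2+\max\{\Phi_+,\Phi_-\},$$
$$\Phi_\pm=2(p\pm\varepsilon)^2+\big(|q+23p\pm23\varepsilon|+\varepsilon\big)^2+3\Gamma(p\pm\varepsilon)^2.$$

If $\varepsilon=0$, every term is minimized at the origin, because $g(\bar y,\cdot)$ is minimized at $0$. This proves (4.1-a).

For (4.1-b), let $\tilde J\le J$ be obtained by deleting the entry $b+\frac12\zeta_+$ from (7). The function $\tilde J$ is convex and even, so the origin minimizes it. If $\Delta\le0$, the deleted entry is at most $\ell+\varepsilon$ at $\zeta=\pm\varepsilon$, and so $J(0)=\tilde J(0)$. Hence the origin also minimizes $J$.

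For (4.1-c), note that $T\ge1$, so $\Delta\le12\varepsilon^2$. Write $e:=q+23p$. At the point (8),
$$0<p\le24\varepsilon^2,\qquad p+\Delta<\frac\varepsilon2,\qquad e=-\frac{(3T+2\varepsilon)p}{24\varepsilon}\in[-3\varepsilon,0).$$
This point is admissible, and in a neighborhood of it
$$\begin{aligned}\Phi_+&=2(p+\varepsilon)^2+(24\varepsilon+e)^2+3\big(T+\max\{p,\Delta+p/2\}\big)^2,\\ \Phi_-&=2(p-\varepsilon)^2+(24\varepsilon-e)^2+3(T-p)^2.\end{aligned}$$
At (8) the two entries of the inner maximum agree, so every $\alpha\in[\frac12,1]$ is a subgradient of that maximum. Both branches are active there, since
$$\Phi_+-\Phi_-=8p\varepsilon+96\varepsilon e+12Tp=0.$$
Give the branches the weights $(1\pm\lambda)/2$. Then $0\in\partial J$ provided that some $\lambda\in[-1,1]$ and $\alpha\in[\frac12,1]$ satisfy
$$\begin{aligned}&q+e+24\lambda\varepsilon=0,\\ &3p+2\lambda\varepsilon-23q+\tfrac32\big[(1+\lambda)\alpha(T+p)-(1-\lambda)(T-p)\big]=0.\end{aligned}$$
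These are the conditions in $q$ and in $p$, with the first used to simplify the second. The first gives
$$0<\lambda=\frac{23p-2e}{24\varepsilon}\le\frac14+23\varepsilon\le0.273.$$
The second gives
$$\alpha=\frac{1-\lambda}{1+\lambda}\cdot\frac{T-p}{T+p}-\frac{2(3p+2\lambda\varepsilon-23q)}{3(1+\lambda)(T+p)}.$$
The first term lies in $[0.57,1]$. Since $0<-q\le3\varepsilon+552\varepsilon^2$, the subtracted term lies in $[0,0.06]$. Thus $\alpha\in[\frac12,1]$, and (8) is the minimizer. ∎

### 4.3. The lower bound

**Theorem 4.2.** *Let $d\ge4$ and $0<\varepsilon\le10^{-3}$, and consider the family $\mathcal F_d$, whose baseline feedbacks all vanish.*

- **(4.2-a)** *A grid scheme that succeeds on every member has step $h<200\varepsilon^2$. Its grid has at least $(200\varepsilon^2)^{-d}$ points in $X_2$.*
- **(4.2-b)** *A sampling scheme that makes at most $K$ queries and succeeds with probability at least $\frac12$ on every member has*
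$$K\ge\tfrac12(10\varepsilon)^{-2(d-3)}-1.$$
- **(4.2-c)** *For the single member $a=(\frac34,\dots,\frac34)$, $b=\frac18$, every map satisfying (4), including $\mu_\varepsilon$ itself, has Lipschitz rank at least $1/(48\varepsilon)$.*

*Proof.* For each $a$, let $T_a:=16a_1-11+\frac83\varepsilon$ and choose
$$b=\frac\varepsilon2+\frac{36\varepsilon^2}{3T_a+2\varepsilon}.$$
Call the resulting feedback $\mu^a$. Since $\Delta\le12\varepsilon^2-\ell$, property (4.1-b) shows that $\mu^a$ vanishes outside
$$Z_a:=\{x\in\mathbb M:\ \|y-4a\|_\infty<48\varepsilon^2\}.$$
By (4.1-c), its second component is at most $-3\varepsilon$ when $y=4a$. If $\|a-a'\|_\infty\ge24\varepsilon^2$, then $Z_a$ and $Z_{a'}$ are disjoint and $\|\mu^a-\mu^{a'}\|_{\mathrm u}\ge3\varepsilon$. No single output then succeeds for both members. We conclude by the usual hidden-bump argument; see, e.g., [Nov88].

For (4.2-a), suppose that $h\ge200\varepsilon^2$. The interval $[3,4]$ contains an open interval of length $\min\{h,\frac12\}\ge192\varepsilon^2$ that misses $h\mathbb Z$. Choose $a,a'$ with $|a_1-a_1'|=24\varepsilon^2$ so that the $y_1$-ranges of $Z_a$ and $Z_{a'}$ lie in this interval. A projected grid point has $y_1\in h\mathbb Z\cup\{\pm4\}$. The scheme therefore reads only zeros for both members, and it fails on one of them. The count of grid points follows because every side of $\mathbb M$ has length at least 2.

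For (4.2-b), let $a$ range over a lattice of spacing $24\varepsilon^2$ in $[\frac34,1]^n$ with $L\ge(96\varepsilon^2)^{-n}$ points. Fix the random choices of the scheme and answer all its queries with zero. These queries meet at most $K$ of the disjoint sets $Z_a$. On each remaining member the scheme behaves exactly as in this run, and the common output succeeds for at most one of them. So it succeeds on at most $K+1$ members. Averaging over the random choices gives $(K+1)/L\ge\frac12$.

For (4.2-c), consider the states with $y=4a+(4\ell,0,\dots,0)$, $0\le\ell\le\frac18$, and $\zeta=\xi=s=0$. At $\ell=\frac18-\frac\varepsilon2$ we have $\Delta=0$, and the feedback vanishes. Decrease $\ell$ until $(3T+2\varepsilon)\Delta=36\varepsilon^2$. The state moves by at most $48\varepsilon^2$, and the second component of $\mu_\varepsilon$ moves by at least $3\varepsilon$. Any map satisfying (4) moves by at least $\varepsilon$. ∎

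### 4.4. Discussion

**Remark 4.3 (Affine policies).** The theorem also holds under the affine disturbance feedback parametrization used in [GC23, Example 6.2]. Replace the optimal $q'$ by its affine interpolant between $\xi'=p-\varepsilon$ and $\xi'=p+\varepsilon$. This is feasible because $g$ is convex. The cost of an affine policy is convex in the noise, so it is maximized at a vertex, where the two policies agree. The affine class thus contains an optimal policy, and its optimal first action is still $\mu_\varepsilon$.

**Remark 4.4 (Scope).** Parts (4.2-a) and (4.2-b) concern methods that learn the feedback from its values. They do not cover a method that reads $a$ from the constraints. Part (4.2-c) concerns one fully known problem, on which the step rule of QuIFS gives $h=O(\varepsilon^2)$ whenever it applies. All three parts use the minmax cost in (2). We make no claim about designs that tighten the constraints and keep a nominal cost.

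## 5. Upper bounds for linear MPC

We return to arbitrary data (1-a)–(1-c). Constants denoted by $C$ may depend on $A,B,Q,R,P,N,\mathbb W$, on the matrices defining $\mathbb M,\mathbb M_F,\mathbb U$, and on a bound for the radii of these sets. They do not depend on $\varepsilon$ or $\omega$, and they are uniform over $\mathcal F_d$.

**Theorem 5.1.** *Let (5) be feasible at $\theta=(x,\varepsilon,\omega)$ and at $\theta'$, and put $r:=\|\theta-\theta'\|$. Then $|V(\theta)-V(\theta')|\le Cr$ and*
$$\|\mu(\theta)-\mu(\theta')\|\le C\big(r+\min\{\varepsilon+\omega,\sqrt r\}\big).\tag{9}$$
*In particular, on the feasible set of (2),*
$$\|\mu_\varepsilon-\mu_0\|_{\mathrm u}\le C\big(\varepsilon+\min\{\omega,\sqrt\varepsilon\}\big).\tag{10}$$

The square-root estimate is the classical consequence of quadratic growth [BS00]. For the other estimate we add sign constraints before applying an error bound, a device familiar from proximity theorems such as [CGST86].

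*Proof.* Let $\mathbf u,\mathbf u'$ be optimal at $\theta,\theta'$.

*The square-root estimate.* By Theorem 3.1 there is a tree input $\tilde{\mathbf u}$, feasible at $\theta$, with $\|\tilde{\mathbf u}-\mathbf u'\|\le Cr$. Since $\mathcal J$ is Lipschitz on bounded sets,
$$V(\theta)\le\mathcal J(\tilde{\mathbf u},\theta)\le V(\theta')+Cr.$$
By symmetry, $V$ is Lipschitz. Property (6) and the optimality of $\mathbf u$ give
$$\|\tilde u_\varnothing-u_\varnothing\|_R^2\le\mathcal J(\tilde{\mathbf u},\theta)-V(\theta)\le Cr.$$
As $r$ is bounded, we obtain
$$\|\mu(\theta)-\mu(\theta')\|\le C\sqrt r.\tag{11}$$

*Comparison with the noise-free problem.* The parameter $\theta^0:=(x,0,0)$ is feasible, because zero noise is allowed in (2). Put $t:=\|\theta'-\theta^0\|$. We claim that
$$\|\mu(\theta')-\mu(\theta^0)\|\le Ct.\tag{12}$$

At $\theta^0$ the problem is a quadratic program in one input sequence. Let $j$ be its cost, $z^0$ its solution, and $I$ the set of rows of $G$ active at $z^0$. Then $\nabla j(z^0)=-G_I^\top\nu$ for some $\nu\ge0$. Consider the following system in a tree input $\hat{\mathbf u}$:
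$$G\hat z_\sigma\le\kappa+E_\sigma\theta',\qquad G_I\hat z_\sigma\ge G_Iz'_\sigma\qquad\text{for all }\sigma.$$
It is solved by $\mathbf u'$. The tree input that follows $z^0$ in every scenario violates it by at most $Ct$. For the second group of inequalities, this holds because the rows in $I$ are active at $z^0$ and $\mathbf u'$ is feasible at $\theta'$. There are finitely many sets $I$, so Theorem 3.1 gives a solution with $\|\hat z_\sigma-z^0\|\le Ct$ for all $\sigma$.

The second group of inequalities implies $\langle\nabla j(z^0),z'_\sigma-\hat z_\sigma\rangle\ge0$. Also, $J_\sigma(\cdot,\theta')-j$ is affine, with gradient of norm at most $Ct$. Expanding $j$ about $z^0$ gives
$$J_\sigma(z'_\sigma,\theta')-J_\sigma(\hat z_\sigma,\theta')\ge\lambda_{\min}(H)\|z'_\sigma-z^0\|^2-Ct\|z'_\sigma-z^0\|-Ct^2.$$
Choose $\sigma$ to maximize $J_\sigma(\hat z_\sigma,\theta')$. The left side is then nonpositive, by the optimality of $\mathbf u'$. Hence $\|z'_\sigma-z^0\|\le Ct$, and taking the first block proves (12).

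Applying (12) to both $\theta'$ and $\theta$ gives $\|\mu(\theta)-\mu(\theta')\|\le C(r+\varepsilon+\omega)$. Together with (11), this proves (9). Applying (9) to the pair $(x,0,\omega)$, $(x,\varepsilon,\omega)$ gives (10). ∎

Let $\psi$ be the convolution of the indicator of $[-\frac12,\frac12]^d$ with a smooth even probability density supported in the same cube. Define
$$\mu^\dagger(x):=\sum_{k\in\mathbb Z^d}\mu_\varepsilon\big(\Pi(kh)\big)\,\psi(x/h-k),\qquad x\in X_N.\tag{13}$$
This is the QuIFS formula with shape parameter $1$ and truncation radius $\sqrt d$, with projection in place of the Lipschitz extension.

**Corollary 5.2.** *There is $c_0>0$, independent of $\varepsilon\in(0,1]$ and $\omega$, such that (13) with $h=c_0\varepsilon^2$ satisfies (4) whenever $X_N\neq\varnothing$. It uses $O(\varepsilon^{-2d})$ samples.*

*Proof.* The weights in (13) are nonnegative and sum to one. A nonzero weight requires $\|kh-x\|\le h\sqrt d$, and then $\|\Pi(kh)-x\|\le h\sqrt d$. By (11) the error is at most $C\sqrt h$. Only $O(h^{-d})$ indices occur, because $X_N$ is bounded. ∎

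When $\omega=0$, estimate (9) shows that $\mu_0$ is Lipschitz. The same formula then approximates $\mu_0$ within $\varepsilon$ from $O(\varepsilon^{-d})$ samples.

That count can be recovered for $\mu_\varepsilon$ by leaving the model of Definition 2.1. We adapt Dudley's approximation of convex bodies [Dud74]. Polyhedral approximations of the value function were used for explicit MPC in [JM10].

**Proposition 5.3.** *For $\varepsilon\in(0,1]$, a map satisfying (4) can be built from the minimizers and optimal values of $O(\varepsilon^{-d})$ convex programs. Each is (5) with the initial state made a variable and a quadratic penalty added.*

*Proof.* Fix $\varepsilon$ and $\omega$. On $X_N$ the function $V$ is convex and Lipschitz, with a rank $L_V$ independent of both. It has a convex extension of the same rank, so every $x\in X_N$ has a subgradient $\chi$ with $\|\chi\|\le L_V$.

For each grid point $kh$ within distance $L_V+h\sqrt d$ of $X_N$, let $x_k$ minimize $V(x)+\frac12\|x-kh\|^2$ over $X_N$. Then $\chi_k:=kh-x_k$ is a subgradient at $x_k$. Define the affine minorant
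$$l_k(x):=V(x_k)+\langle\chi_k,x-x_k\rangle.$$
Apply (6) on the segment joining optimal tree inputs at $x_k$ and $x$, and let the point on the segment tend to the first endpoint. This gives
$$\|\mu_\varepsilon(x)-\mu_\varepsilon(x_k)\|_R^2\le V(x)-l_k(x).$$
If $kh$ is a grid point nearest to $x+\chi$, then
$$V(x)-l_k(x)\le\langle\chi-\chi_k,x-x_k\rangle\le\tfrac14\|x+\chi-kh\|^2\le dh^2/16.$$
At $x$, output $\mu_\varepsilon(x_k)$ for an index $k$ that maximizes $l_k(x)$. The choice $h=4\varepsilon\sqrt{\lambda_{\min}(R)/d}$ yields (4). ∎

## 6. An example with disturbances

Let $x=(s,\xi,\zeta)$, $u=(p,q)$, $N=2$ and $\mathbb W=[-1,1]^3$. The dynamics and costs are
$$s^+=s+q+w_1,\qquad\xi^+=\zeta+p+w_2,\qquad\zeta^+=\xi+w_3,$$
$$c(x,u)=s^2+\xi^2+(\xi+\zeta)^2+p^2+q^2,\qquad c_F=0.$$
The constraint sets are
$$\mathbb M=[-40,40]\times[-\tfrac32,\tfrac32]\times[-2,2],\qquad\mathbb U=[-1,1]\times[-50,50],$$
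$$\mathbb M_F=\{x\in\mathbb M:\ s+|\zeta|\le1\}.$$
Put $\eta:=\varepsilon+\omega$. For $\eta\le10^{-3}$, the feedback $(p,q)=(-0.4\zeta,\,-2-s)$ makes $\mathbb M_F$ robustly invariant. Since $Q\succ0$ and all sets are compact, [GC23, Assumption 4.2] holds.

**Theorem 6.1.** *For this plant and all $\varepsilon,\omega\ge0$ with $\eta\le10^{-3}$, the following hold.*

- **(6.1-a)** $\|\mu_\varepsilon-\mu_0\|_{\mathrm u}\ge\varepsilon+\frac16\min\{\omega/20,\sqrt\varepsilon\}$.
- **(6.1-b)** *For every $0<r\le\eta/2$ there are feasible states $x,x'$ at distance $r$ with*
$$\|\mu_\varepsilon(x)-\mu_\varepsilon(x')\|_\infty\ge\tfrac16\min\{\eta/20,\sqrt r\}.$$

*In particular, if $\eta>0$, then $\mu_\varepsilon$ is not Hölder continuous with any exponent above $\frac12$.*

*Proof.* *Optimality conditions.* Take $x=(32,\xi_0,1+\beta)$ with $\xi_0\in[-1,0]$ and $0\le\beta+\varepsilon\le\eta$. Consider first inputs near $(-1,-21)$ with $p\ge-1+\varepsilon$. All other first-stage constraints are slack there.

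At the next state $(s',\xi',\zeta')$, the optimal second input is $(0,\,1-s'-|\xi'|-\eta-\omega)$. Set
$$\gamma:=1+\beta+p,\qquad\varphi(t):=t^2+(|t+\xi_0|+\omega)^2.$$
The convex function minimized in (3) is locally
$$p^2+q^2+(32+q+\eta)^2+\max\{\Phi_+,\Phi_-\},$$
$$\Phi_\pm=\varphi(\gamma\pm\eta)+\big(31+q+2\eta+\omega+|\gamma\pm\eta|\big)^2.$$
On $|t|\le2\cdot10^{-3}$, all subgradients of $\varphi$ have modulus at most $2.1$.

For $\lambda\in\{\frac12,1\}$, consider the candidate
$$p=-1+\varepsilon,\qquad q=-21-\tfrac13(4\eta+\omega+\lambda\gamma).\tag{14}$$
There $\gamma=\beta+\varepsilon\in[0,\eta]$, and $\Phi_\pm=\varphi(\gamma\pm\eta)+(\tau\pm\gamma)^2$ with
$$\tau:=31+q+3\eta+\omega=10+\tfrac13(5\eta+2\omega-\lambda\gamma)\in[10,10.01].$$
Weight the branches by $(1\pm\lambda)/2$, and use the slope $\pm1$ for $|\gamma\pm\eta|$. The resulting derivative in $q$ is
$$2(3q+63+4\eta+\omega+\lambda\gamma)=0.$$
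The derivative in $p$ is at least $-2-2.1+2\lambda\tau>0$, and $p$ is at its lower bound.

Thus (14) is optimal whenever the weights are carried by active branches. In terms of
$$\Theta:=\Phi_+-\Phi_-=4\gamma\tau+\varphi(\gamma+\eta)-\varphi(\gamma-\eta),$$
this holds if $\lambda=\frac12$ and $\Theta=0$, or if $\lambda=1$ and $\Theta\ge0$.

*A balanced state.* Fix $\gamma\in[0,\eta/20]$ and $\lambda=\frac12$. At $\xi_0=0$ we have $\Theta\ge0$. At $\xi_0=-1$,
$$\Theta=4\gamma\tau-4\eta(1+\omega-2\gamma)\le0.$$
Choose $\xi_0$ with $\Theta=0$. Then (14) with $\lambda=\frac12$ is optimal.

*A perturbation.* Keep $\xi_0$ and $\omega$ fixed, and increase either $\beta$ or $\varepsilon$ by some $r\ge\gamma^2$. Then $\gamma'=\gamma+r$ and $\eta'\in\{\eta,\eta+r\}$. Assume that $\gamma'\le\eta'\le10^{-3}$, and evaluate the new candidate with $\lambda=1$.

We have $\tau'\ge10$ and $\tau'-\tau\ge-\gamma/6-r/3$. The two arguments of $\varphi$ move by $2r$ in total. Therefore
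$$\Theta'\ge40r-\tfrac23\gamma^2-\tfrac43\gamma r-4.2r\ge0.$$
The new candidate is optimal, and by (14) the second component of the feedback decreases by
$$\tfrac43(\eta'-\eta)+\tfrac13r+\tfrac16\gamma.$$

For (6.1-a), start from margin zero with $\gamma=\min\{\omega/20,\sqrt\varepsilon\}$, and increase the margin by $r=\varepsilon$. For (6.1-b), take $\gamma=\min\{\eta/20,\sqrt r\}$ and increase $\beta$ by $r$. In both cases $\gamma'\le\eta'$. ∎

For $\omega=0$, this plant has a Lipschitz baseline feedback, and every margin $\varepsilon\in(0,10^{-3}]$ destroys that property. Part (6.1-b) also shows that the Lipschitz assertion in the proof of [GC23, Corollary 5.1] is false for optimization over policies. The approximation claimed there remains available through Corollary 5.2.

Finally, suppose that $\mu^\dagger$ must satisfy (4) and also be close to the baseline feedback:
$$\|\mu^\dagger-\mu_0\|_{\mathrm u}\le\delta.\tag{15}$$

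**Corollary 6.2.**

- **(6.2-a)** *For any data (1-a)–(1-c) and small $\delta$, formula (13) achieves (4) and (15) on the feasible set of (2) with $\varepsilon$ of order $\delta^2$ and $h$ of order $\delta^4$.*
- **(6.2-b)** *For each $d\ge7$ there is a compact family, with a fixed disturbance acting on three states, that has the following property. If $\delta\le10^{-6}$ and a grid scheme with margin $\varepsilon\in(0,5\cdot10^{-4}]$ achieves (4) and (15) on every member, then $h<3\cdot10^5\delta^4$.*

*Proof.* Part (6.2-a) follows from (10) and Corollary 5.2.

For (6.2-b), run $\mathcal F_{d-3}$ and the present plant side by side, with $\omega=5\cdot10^{-4}$ on the latter. The costs add, and all constraint and noise sets are products, so (3) decouples.

By (4), (15) and (6.1-a), we have $\min\{\omega/20,\sqrt\varepsilon\}\le6\delta$. Since $\omega/20>6\delta$, this forces $\varepsilon\le36\delta^2$. The second factor is the same for all members, so the proof of (4.2-a) applies unchanged. It gives $h<200\varepsilon^2<3\cdot10^5\delta^4$. ∎

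## 7. Concluding remarks

For linear-quadratic problems with compact polytopic constraints and $R\succ0$, the approximation-ready feedback needs a grid step of order $\varepsilon^2$ in the worst case. This is so even when the plant has no disturbances and the baseline feedback is zero. Quasi-interpolation attains this order, so no other reconstruction from grid values improves on it in the worst case. Adaptive and randomized sampling of the feedback can lower the exponent $2d$ by at most six, while optimal values and subgradients bring it down to at most $d$. The exact exponent for adaptive sampling remains open.
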